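# Minimax Widths of Prediction-Interval-Conditional Prediction Intervals

Claude

*Autonomous unpublished manuscript*

## Abstract

An interval $I$ is a prediction-interval-conditional prediction interval (PICPI) for a model $p$ if $\mathbb E[Y\mid p(X)\in I]\in I$. Yang, Huang, Hou, Imbens and Jordan (2026) introduced these intervals and bounded their width, assuming that the prediction density is at least $\lambda>0$. We determine the optimal width, with or without that assumption. With $n$ observations, confidence $1-\delta$ and calibration error $\epsilon$, the minimax width needed to cover all but a fraction $\delta_1$ of the predictions is, up to universal constants and truncation at one,
$$\Big(\frac{\log((2+n\rho)/\delta)}{n\rho}\Big)^{1/3}+\min\Big\{\frac{\epsilon}{\delta_1},\sqrt{\frac{\epsilon}{\lambda}}\Big\},\qquad \rho=\max\{\lambda,\delta_1\}.$$
One algorithm attains this rate without knowing $\lambda$, $\epsilon$ or $\delta_1$. For nearly calibrated models with a continuous prediction density $f$, it also attains the optimal leading constant. In particular, for a calibrated model the optimal width at prediction $z$ is asymptotically $\{2z(1-z)\log n/(3nf(z))\}^{1/3}$.

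## 1. Introduction

An uncertainty statement depends on the event on which it conditions. Conditioning on the full covariate is too much to ask of a distribution-free method (Lei and Wasserman, 2014; Barber et al., 2021). Calibration conditions on the prediction instead (Dawid, 1982). Yang et al. (2026) proposed an interval form of this idea. Given a fitted model $p$, a covariate $X$ and an outcome $Y$, they call $I$ a PICPI if
$$\mathbb E[Y\mid p(X)\in I]\in I. \tag{1}$$

For a binary outcome, $[0,1]$ always satisfies (1), so the question is how short a certified interval can be. Their main result (Theorem 3.2 of their paper) assumes that the law of $p(X)$ dominates $\lambda$ times Lebesgue measure on $[0,1]$, and that $\mathbb E|p(X)-\mathbb E[Y\mid X]|\le\epsilon$. It states that, with probability $1-\delta$, all but a fraction $\delta_1$ of the predictions lie in certified intervals of width at most
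$$c_0\log(1/\delta_1)\Big\{\Big(\frac{\log(n/\delta)}{\lambda n}\Big)^{1/3}+\frac{\epsilon}{\delta_1}\Big\}. \tag{2}$$

The bound says nothing if the predictions avoid some subinterval of $[0,1]$, as those of any decision tree do. It is also vacuous when $\delta_1$ is small compared with $\epsilon$. Yang et al. ask whether the regularity assumption can be relaxed and whether adaptive rates are possible. To our knowledge, (2) is the only earlier width bound, and no lower bound was known.

We make three contributions.

1. **A stronger width guarantee** (Theorem 3.2). We remove the factor $\log(1/\delta_1)$ and replace $\lambda$ by $\max\{\lambda,\delta_1\}$, so that regularity is no longer needed. We replace $\epsilon/\delta_1$ by $\min\{\epsilon/\delta_1,\sqrt{\epsilon/\lambda}\}$, so that under regularity every prediction is covered. Moreover, $\epsilon$ need only bound the calibration error. These improvements also hold for the original grid algorithm with non-overlapping intervals (Theorem 3.4).
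2. **A matching lower bound** (Theorem 4.1). The new rate is optimal in $n,\delta,\delta_1,\epsilon$ and $\lambda$ jointly, including the logarithm.
3. **The exact constant** (Theorem 4.2). When the density is continuous and the miscalibration is smooth and at most of the order of the sampling term, we find the optimal first-order width as a function of the prediction. Our algorithm attains it adaptively.

Section 2 gives the algorithm, Section 3 the width guarantees and Section 4 the optimality results. Section 5 discusses related work and Section 6 concludes. Complete proofs are in the Supplementary Materials.

## 2. Definitions, Construction, and Validity

Let $Y\in\{0,1\}$, and let $p:\mathcal X\to[0,1]$ be fixed independently of the calibration sample. Write $Z=p(X)$, let $\nu$ be its law, and put $\eta(z)=\mathbb E[Y\mid Z=z]$. We observe $n\ge2$ independent copies of $(Z,Y)$. For an interval $I$, let $N_I$ be the number of observations with $Z\in I$ and $S_I$ the sum of their labels. Put $\hat\mu_I=S_I/N_I$ and $\mu_I=\mathbb E[Y\mid Z\in I]$.

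**Definition 2.1 (Valid procedure).** An interval $I\subseteq[0,1]$ is a PICPI if $\nu(I)=0$ or $\mu_I\in I$. A *procedure*, possibly randomized, maps the sample to a finite collection of intervals, which we take to include $[0,1]$. It is *$\delta$-valid* if, under every distribution, all returned intervals are PICPIs with probability at least $1-\delta$. We write $W(z)$ for the length of the shortest returned interval containing $z$.

Say that $I$ *passes the margin test with parameter $L$* if $N_I>0$ and
$$[\hat\mu_I-d_I,\ \hat\mu_I+d_I]\cap[0,1]\subseteq I,\qquad d_I=\sqrt{L/(2N_I)}. \tag{3}$$
This is the test of Yang et al., with the margin waived at $0$ and $1$, a modification they also discuss.

**Algorithm 1 (Two-stage PICPI construction).** The inputs are the sample and $\delta\in(0,1)$. Return $[0,1]$ and every interval accepted in either stage.

- *Stage 1 (nested enlargements).* For integers $k,i\ge1$ with $4^{k+i}\le n$, and for $1\le j\le2^k$, put $w=2^{-k}$ and
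$$I_{k,j,i}=\big[(j-1)w-(1-2^{-i})w,\ \ jw+(1-2^{-i})w\big]\cap[0,1]. \tag{4}$$
Accept this interval if it passes the margin test with $L_{k,i}=\log(2\cdot4^{k+i}/\delta)$.

- *Stage 2 (local adaptive testing).* Put $\ell=\lceil\log n\rceil$, $r_n=(\log n/n)^{1/3}$ and $\alpha=\delta/(2\ell^3)$. For $1\le j\le\ell$ and $1\le k\le\ell^2$, let $\mathcal P_{j,k}$ be the partition of the window $[(j-1)/\ell,j/\ell)$ into $\lceil1/(kr_n)\rceil$ equal half-open cells. For a cell $I=[a,b)$, compute from the observed $N_I$ and $S_I$ the value
$$q_I=\max\big\{\mathbb P(\mathrm{Bin}(N_I,a)\ge S_I),\ \mathbb P(\mathrm{Bin}(N_I,b)\le S_I)\big\}.$$
Accept $I\in\mathcal P_{j,k}$ if
$$q_I\le\alpha\min_{I'\in\mathcal P_{j,k}}(1-q_{I'}). \tag{5}$$

Stage 1 gives the minimax rate, and Stage 2 gives the exact constant.

**Theorem 2.2.** *Algorithm 1 is $\delta$-valid.*

*Proof sketch.* Stage 1 needs Hoeffding's inequality and a weighted union bound. In Stage 2, if $m_0$ cells of a partition violate (1), each is accepted with probability at most $\alpha/m_0$. The details are in Section A.1. ∎

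## 3. Width of PICPIs

We keep the regularity parameter of Yang et al., but allow it to vanish.

**Definition 3.1.** For $\lambda\in[0,1]$ and $\epsilon\ge0$, let $\mathcal D(\lambda,\epsilon)$ be the class of distributions such that $\nu(A)\ge\lambda\,\mathrm{Leb}(A)$ for all Borel $A\subseteq[0,1]$, and $\mathbb E|\eta(Z)-Z|\le\epsilon$.

The first condition is empty when $\lambda=0$. By Jensen's inequality, the second is implied by $\mathbb E|p(X)-\mathbb E[Y\mid X]|\le\epsilon$. A calibrated model has $\epsilon=0$, however poorly it approximates $\mathbb E[Y\mid X]$.

For $\delta_1\in[0,1)$ with $\rho=\max\{\lambda,\delta_1\}>0$, define
$$w_{\rm stat}=\Big(\frac{\log((2+n\rho)/\delta)}{n\rho}\Big)^{1/3},\qquad w_{\rm err}=\min\Big\{\frac\epsilon{\delta_1},\sqrt{\frac\epsilon\lambda}\Big\}.$$
A fraction with denominator zero is read as $+\infty$.

**Theorem 3.2 (Finite-sample width).** *Let the distribution belong to $\mathcal D(\lambda,\epsilon)$. With probability at least $1-\delta$, all intervals returned by Algorithm 1 are PICPIs and, simultaneously for all $\delta_1\in[0,1)$ with $\rho>0$,*
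$$\nu\{z:\ W(z)\le192\,w_{\rm stat}+1152\,w_{\rm err}\}\ge1-\delta_1. \tag{6}$$
*For $\delta_1=0$ and $\lambda>0$, the width bound holds at every $z\in[0,1]$.*

*Proof sketch.* Enlarge a dyadic cell along (4), and stop when its mass first grows by a factor of at most eight. The old mass then keeps the conditional mean away from the new endpoints (Lemma 3.5). Each earlier step halves this margin, but also at least halves the bound on the sampling error, so the number of steps costs nothing. Section A.2 gives the full argument. ∎

For example, let $\lambda$ and $\delta$ be fixed and $\epsilon=n^{-1/2}$. Then (2) does not tend to zero for $\delta_1\le n^{-1/2}$, whereas (6) covers every prediction at width $O(n^{-1/4})$. Since (6) holds for all $\delta_1$ at once, it can also be integrated.

**Corollary 3.3 (Average width without regularity).** *For every distribution in $\mathcal D(0,\epsilon)$ with $\epsilon\le1$, with probability at least $1-\delta$,*
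$$\int W\,d\nu\le C\big\{(\log(n/\delta)/n)^{1/3}+\epsilon\log(e/\epsilon)\big\},$$
*where $C$ is universal and the last term is zero at $\epsilon=0$.*

The downstream procedures of Yang et al. use non-overlapping intervals. Their algorithm applies the margin test with $L=8\log(K^2/\delta)$ to all intervals $[i/K,j/K]$, $0\le i<j\le K$. We call this, with the test in the form (3), the *grid algorithm*.

**Theorem 3.4 (Non-overlapping intervals).** *Let the distribution belong to $\mathcal D(\lambda,\epsilon)$, and let $K$ be a power of two with $\sqrt n\le K\le n$. With probability at least $1-\delta$, the following holds for every $\delta_1\in[0,1)$ with $\rho>0$. The output of the grid algorithm contains PICPIs with disjoint interiors, whose union has mass at least $1-\delta_1$, and whose lengths are at most*
$$C\big\{(\log(n/\delta)/(n\rho))^{1/3}+w_{\rm err}\big\}$$
*for a universal constant $C$.*

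*Proof sketch.* A telescoping argument shows that few grid points fail as an endpoint for an interval around a cell of sufficient mass. Neighboring intervals can therefore share an endpoint. See Section A.3. ∎

Both theorems hold for outcomes in $[0,1]$, with the same proofs, if Stage 2 is omitted.

### 3.1. Supporting lemma

The next lemma, proved in Section A.4, replaces the graph construction of Yang et al., which is the source of the factor $\log(1/\delta_1)$ in (2).

**Lemma 3.5 (First step of bounded growth).** *Fix $k$ and $j$, put $w=2^{-k}$, and define $I_i=I_{k,j,i}$ by (4) for all $i\ge0$. Suppose $m=\nu(I_0)>0$, and put $e=\int_{\bigcup_iI_i}|\eta(z)-z|\,d\nu(z)$. Then for some $i\ge1$ the interval $I_i=[a,b]$ satisfies $\nu(I_i)\ge8^{i-1}m$ and*
$$\mu_{I_i}-a\ge2^{-i}\Big(\frac w8-\frac{2e}m\Big)\ \text{ if }a>0,\qquad b-\mu_{I_i}\ge2^{-i}\Big(\frac w8-\frac{2e}m\Big)\ \text{ if }b<1.$$

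## 4. Optimality of PICPI Widths

### 4.1. The minimax rate

**Theorem 4.1 (Lower bound).** *There is a universal $c>0$ with the following property. Let $\delta\in(0,1/4]$, $\delta_1\in[0,1/2]$, $\lambda\in[0,1]$ and $\epsilon\ge0$, with $\rho>0$. For every $\delta$-valid procedure, even one that knows these parameters, some distribution in $\mathcal D(\lambda,\epsilon)$ satisfies*
$$\mathbb P\Big(\nu\big\{z:W(z)\le c\min(1,w_{\rm stat}+w_{\rm err})\big\}\ge1-\delta_1\Big)<\tfrac34\le1-\delta.$$

*Proof sketch.* For $w_{\rm err}$, we shift $\eta$ on a region so that no short PICPI exists there. For $w_{\rm stat}$, the model is calibrated, but the data cannot exclude a few hidden violations (Lemma 4.3). See Section A.5. ∎

The hard distributions can be realized with $X=Z$ and $p$ the identity. Prediction error and calibration error then coincide, so the lower bound also holds under the hypotheses of Yang et al.

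### 4.2. The exact constant

Fix $\delta\in(0,1)$, and let $\nu$ have a fixed density $f$ that is continuous on $(0,1)$. The density may vanish or be unbounded. Let the calibration curve depend on $n$, with
$$\eta_n(z)=z+r_n\beta(z)+o(r_n)\quad\text{uniformly on compact subsets of }(0,1), \tag{7}$$
where $\beta$ is continuous. At this scale, sampling error and miscalibration both affect the width. For $z\in(0,1)$ with $f(z)>0$, let $\omega(z)$ be the unique root $\omega>2|\beta(z)|$ of
$$\omega\,\big(\omega-2|\beta(z)|\big)^2=\frac{2z(1-z)}{3f(z)}. \tag{8}$$

**Theorem 4.2 (Optimal local width).** *In this setting, let $\gamma\in(0,1)$.*

*(a) For every $z\in(0,1)$ with $f(z)>0$, Algorithm 1 satisfies*
$$\mathbb P\big(W(z)\le(1+\gamma)\omega(z)r_n\big)\to1.$$
*Consequently $\nu\{z:W(z)>(1+\gamma)\omega(z)r_n\}\to0$ in probability.*

*(b) Every sequence of $\delta$-valid procedures satisfies*
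$$\limsup_{n\to\infty}\ \mathbb P\Big(\nu\{z:W(z)\le(1-\gamma)\omega(z)r_n\}>\gamma\Big)\le\delta.$$

*Proof sketch.* A partition at the relevant scale has $n^{1/3+o(1)}$ cells. Suppose their means lie $A\sqrt{\log n}$ standard errors from the nearer endpoint. A typical $q_I$ is then $n^{-A^2/2+o(1)}$, and the right side of (5) is at least $n^{-(\sqrt{2/3}-A)_+^2/2-o(1)}$. Acceptance follows once $A^2>1/6$, which gives (8). Lemma 4.3 yields the same threshold from below. See Section A.6. ∎

Part (b) holds at each given $(f,\beta)$, even for procedures designed for that pair. Its right side cannot be reduced, because a valid procedure may return anything with probability $\delta$. With an ordinary Bonferroni threshold in (5), the calculation would require $A^2>2/3$, multiplying the right side of (8) by four.

### 4.3. Supporting lemma

Both sampling lower bounds follow from one finite-sample inequality, proved in Section A.7.

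**Lemma 4.3 (Hidden violations).** *Fix a distribution $(\nu,\eta)$, disjoint intervals $B_1,\dots,B_J$, and numbers $D>0$ and $0<\tau\le1/2$. For $j\le J$ and $k\le M$, let $h_{jk}$ vanish outside $B_j$ and satisfy*
$$|h_{jk}|\le\tau\min(\eta,1-\eta),\qquad n\int\frac{h_{jk}^2}{\eta(1-\eta)}\,d\nu\le D,$$
*where the integrand is zero when $h_{jk}=0$. Call $B_j$ exposed if the output contains an interval $I\subseteq B_j$ that is not a PICPI under $(\nu,\eta+h_{jk})$ for some $k$. Then, for every $\delta$-valid procedure and all $\kappa,\theta\in(0,1)$, the probability under $(\nu,\eta)$ that at least $\kappa J$ blocks are exposed is at most*
$$\delta+\frac{5\theta}\kappa+\frac{4M}{\kappa\theta}\cdot\frac\delta{\sqrt J}\exp\Big\{(1+\tau)D+2\sqrt{MD/\theta}\Big\}. \tag{9}$$

## 5. Related Work

**PICPIs.** The target (1) and the margin test are due to Yang et al. (2026). So is the plan of our upper bounds: center the mean prediction within an interval, then pass to the mean outcome by a Markov-type argument. Their construction also exploits geometric growth of mass, but with steps of constant length.

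**Calibration.** Gupta, Podkopaev and Ramdas (2020) give distribution-free confidence intervals for binned predictors. Dimitriadis et al. (2023) construct confidence bands for a monotone calibration curve, of width $O((\log n/n)^{1/3})$ for Lipschitz curves under a lower bound on the design density. Gavrilopoulos and Ziegel (2026) construct intervals that contain a calibrated prediction. Rossellini et al. (2025) measure miscalibration through intervals of predictions. These works do not treat the requirement that an interval contain its own conditional mean.

**Multiple testing and other tools.** The value $q_I$ comes from the two one-sided tests procedure (Schuirmann, 1987). Rule (5) is an adaptive Bonferroni rule (see Sarkar, Guo and Finner, 2012). It estimates the number of true nulls by the extreme member of the family of quantile estimators studied by Benjamini, Krieger and Yekutieli (2006) and Blanchard and Roquain (2009). Its leave-one-out validity proof is standard. The second-moment step in Lemma 4.3 comes from sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004). Scale-dependent thresholds follow Dümbgen and Spokoiny (2001). Stopping at the first step of bounded growth is familiar from the theory of non-doubling measures (Tolsa, 2001), and geometrically shrinking increments from De Giorgi iteration.

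## 6. Conclusions

Short PICPIs can be certified without any assumption on the distribution of the predictions, and their minimax width has order $\min(1,w_{\rm stat}+w_{\rm err})$. One algorithm attains this order adaptively. Under (7), with a continuous density, it also attains the best constant. We have not optimized the finite-sample constants. The exact constant remains open when miscalibration is controlled only in $L^1$, and when the prediction density varies on the scale of the intervals.

# Supplementary Materials

## A. Proofs

### A.1. Proof of Theorem 2.2

**Stage 1.** For a fixed interval $I$ and parameter $L$, consider the statements
$$|\hat\mu_I-\mu_I|\le d_I\ \text{ if }N_I>0,\qquad N_I\ge n\nu(I)/2\ \text{ if }n\nu(I)\ge8L. \tag{10}$$
By Hoeffding's inequality conditionally on $N_I$, the first fails with probability at most $2e^{-L}$. By the multiplicative Chernoff bound, the second fails with probability at most $e^{-L}$.

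Let $\mathcal E$ be the event that (10) holds for all Stage 1 candidates. Then
$$\mathbb P(\mathcal E^c)\le3\sum_{k,i\ge1}2^k\frac{\delta}{2\cdot4^{k+i}}=\frac\delta2.$$
On $\mathcal E$, every candidate satisfying (3) contains its $\mu_I$.

**Stage 2.** Fix a partition, and condition on which of its cells, if any, contains each observation. The $S_I$ are then independent, with laws $\mathrm{Bin}(N_I,\mu_I)$. Let $\mathcal N$ be the set of cells that are not PICPIs, and suppose $m_0=|\mathcal N|\ge1$.

For $I=[a,b)\in\mathcal N$ we have $\mu_I\le a$ or $\mu_I\ge b$. Stochastic monotonicity of the binomial family gives $\mathbb P(q_I\le t)\le t$ for all $t\ge0$. By independence, with an empty minimum equal to one,
$$\mathbb P(I\text{ is accepted})\le\alpha\,\mathbb E\min_{I'\in\mathcal N\setminus\{I\}}(1-q_{I'})\le\alpha\int_0^1(1-t)^{m_0-1}dt=\frac\alpha{m_0}.$$
Summing over $\mathcal N$ and over the $\ell^3$ partitions bounds the probability of an error in Stage 2 by $\delta/2$.

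Hence, with probability at least $1-\delta$, the event $\mathcal E$ holds and all returned intervals are PICPIs. ∎

### A.2. Proofs of Theorem 3.2 and Corollary 3.3

Work on the event just described. Everything below is deterministic, so it holds for all $\delta_1$ at once.

**Step 1: Choose the scale.** Put $w_0=\max\{32w_{\rm stat},192w_{\rm err}\}$. It suffices to prove the theorem with width $6w_0$. If $w_0>1/2$, the interval $[0,1]$ suffices. Otherwise choose $w=2^{-k}\in[w_0,2w_0)$ with $k\ge1$, and put $L=L_{k,1}=\log(8/(w^2\delta))$.

Since $w\ge32(2n\rho)^{-1/3}$, we have $8/w^2\le2+n\rho$. Thus $L\le\log((2+n\rho)/\delta)$, and
$$\frac{2^{12}L}{nw^3}\le\frac\rho2. \tag{11}$$

Let $m_j$ and $e_j$ be the quantities of Lemma 3.5 for the cell $[(j-1)w,jw]$. Call the cell *light* if $m_j<2^{12}L/(nw^2)$, *biased* if $e_j>wm_j/32$, and *good* if it is neither.

**Step 2: Every good cell is covered.** For a good cell, take $i$ and $I=I_{k,j,i}$ from Lemma 3.5. Since
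$$n\ge n\nu(I)\ge8^{i-1}2^{12}4^kL\ge4^{k+i},$$
the interval is a candidate. Also $L_{k,i}=L+(i-1)\log4\le2^{i-1}L$, so $n\nu(I)\ge8L_{k,i}$. By (10),
$$d_I\le\sqrt{\frac{L_{k,i}}{n\nu(I)}}\le2^{1-i}\sqrt{\frac L{nm_j}}\le2^{-i}\frac w{32}.$$

By the lemma, $\mu_I$ lies at least $2^{-i}w/16\ge2d_I$ inside each endpoint other than $0$ and $1$. Since $|\hat\mu_I-\mu_I|\le d_I$, condition (3) holds. Hence $W\le3w\le6w_0$ on the whole cell.

**Step 3: The other cells have little mass.** If $\rho=\lambda$, then $m_j\ge\lambda w$ and (11) show that no cell is light. If $\rho=\delta_1$, the light cells number at most $1/w$, so by (11) their total mass is at most $\delta_1/2$.

If $w_{\rm err}=\sqrt{\epsilon/\lambda}$, then $e_j\le\epsilon\le\lambda w^2/32\le wm_j/32$, so no cell is biased. Otherwise $w_{\rm err}=\epsilon/\delta_1$. Each point lies in at most three of the open intervals $((j-2)w,(j+1)w)$, so $\sum_je_j\le3\epsilon$. The biased cells then have total mass at most $96\epsilon/w\le\delta_1/2$.

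This proves (6). When $\delta_1=0$, every cell is good, which proves the last assertion of the theorem.

For the corollary, take $\lambda=0$. Since $W\le1$, its $(1-\delta_1)$-quantile under $\nu$ is at most
$$192\Big(\frac{\log((2+n)/\delta)}{n\delta_1}\Big)^{1/3}+1152\min\{1,\epsilon/\delta_1\}.$$
Integrate over $\delta_1\in(0,1)$. ∎

### A.3. Proof of Theorem 3.4

Here $L=8\log(K^2/\delta)\le16\log(n/\delta)$. With probability at least $1-3K^2e^{-L}\ge1-\delta$, statement (10) holds for all grid intervals. Work on this event, on which all accepted intervals are PICPIs. Put $h=1/K$ and $T=16L/n$, so that $h\le\sqrt T$.

**Step 1: Good cells.** Let $w_0=\max\{(128L/(n\rho))^{1/3},48w_{\rm err}\}$. If $w_0>1/2$, use $[0,1]$. Otherwise choose $w=2^{-k}\in[w_0,2w_0)$. Since $w\ge n^{-1/3}\ge h$, it is a multiple of $h$.

Let $C_j=[(j-1)w,jw]$ and $m_j=\nu(C_j)$. Let $e_j$ be the $\nu$-integral of $|\eta(z)-z|$ over $C_{j-6}\cup\dots\cup C_{j+4}$. Then $e_j\le\epsilon$ and $\sum_je_j\le12\epsilon$. Call $j\in\{1,\dots,1/w\}$ *good* if $m_j\ge4T/w^2$ and $e_j\le wm_j/2$.

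As in Step 3 of Section A.2, the first condition fails either nowhere or on mass at most $64L/(nw^3)\le\delta_1/2$. The second fails either nowhere or on mass at most $24\epsilon/w\le\delta_1/2$. It therefore suffices to cover the good cells.

**Step 2: Most endpoints are usable.** For a good $j$ and $a\le(j-2)w$, put
$$V(a)=\nu([a,jw]),\qquad G(a)=\int_{[a,jw]}(z-a)\,d\nu(z)\ge wm_j.$$
Call a grid point $a\le(j-2)w$ *usable* for $j$ if $G(a)^2\ge TV(a)$.

If $a$ is not usable, then $G(a)<\sqrt T$ and
$$G(a-h)\ge G(a)+hV(a)>G(a)+hG(a)^2/T.$$
It follows that
$$\frac1{G(a)}-\frac1{G(a-h)}\ge\frac h{T+hG(a)}\ge\frac h{2T}.$$
The left side is nonnegative at every grid point $a\le(j-2)w$, and its sum over these points is at most $1/(wm_j)$. So at most $2T/(hwm_j)\le w/(2h)$ of them are unusable.

Define usable right endpoints $b\ge(j+1)w$ by reflection. The same bound holds for them. Each cell has $w/h+1$ grid points. Hence, for good $j<j'$, each of the cells $C_{j+2},\dots,C_{j'-2}$ contains a point usable for both.

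**Step 3: Choose the intervals.** Take a maximal set of good indices with pairwise differences at least four, and call its members *centers*. Every good index is within three of a center. We build one interval around each center, with usable endpoints. For consecutive centers $j<j'$:

- if $j'-j\le8$, give their intervals a common endpoint in $C_{j+2}$;
- otherwise, end the first interval in $C_{j+4}$ and start the second in $C_{j'-4}$.

Start the first interval four cells to the left of its center, and end the last four cells to the right of its center. If the required cell does not exist, use $0$ or $1$.

These intervals have disjoint interiors and cover all good cells. The one with center $j$ lies in $C_{j-6}\cup\dots\cup C_{j+4}$, so its length is at most $11w$.

**Step 4: They are accepted.** Let $I=[a,b]$ have center $j$, with $a>0$, and put $g=\mathbb E[Z-a\mid Z\in I]$. Adding mass to the right of $jw$ can only raise the conditional mean, so $g\ge G(a)/V(a)$. Thus $g\sqrt{\nu(I)}\ge\sqrt T$. Also $g\,\nu(I)\ge G(a)\ge wm_j\ge2e_j$. Since $n\nu(I)\ge8L$, statement (10) gives
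$$\mu_I-a\ge g-\frac{e_j}{\nu(I)}\ge\frac g2\ge2\sqrt{\frac L{n\nu(I)}}\ge2d_I.$$
By reflection, $b-\mu_I\ge2d_I$ if $b<1$. Hence (3) holds. ∎

### A.4. Proof of Lemma 3.5

Let $i\ge1$ be the first index with $\nu(I_i)\le8\nu(I_{i-1})$. It exists because $m>0$ and $\nu$ is finite. By minimality, $\nu(I_i)\ge\nu(I_{i-1})\ge8^{i-1}m$.

If $a>0$, the left endpoint of $I_{i-1}$ is $a+2^{-i}w$. Hence
$$\mathbb E[Z-a\mid Z\in I_i]\ge2^{-i}w\,\frac{\nu(I_{i-1})}{\nu(I_i)}\ge2^{-i}\frac w8.$$
Moreover,
$$\big|\mu_{I_i}-\mathbb E[Z\mid Z\in I_i]\big|\le\frac e{\nu(I_i)}\le2^{1-i}\frac em.$$
These bounds give the first inequality. The second follows by reflection. ∎

### A.5. Proof of Theorem 4.1

Put $\rho'=\min(1,2\rho)$. Let $\nu$ be $\rho'$ times Lebesgue measure on $[0,1]$, plus an atom of mass $1-\rho'$ at $0$. Then $\rho'\ge\lambda$ and $\rho'\ge2\delta_1$.

Say that the procedure *succeeds at width $w$* if $\nu\{W\le w\}\ge1-\delta_1$. The output is finite, so returned intervals of zero mass do not affect this event.

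Let $c_1\le1/32$ be a small universal constant. For each of the widths $c_1\min(1,w_{\rm err})$ and $c_1\min(1,w_{\rm stat})$, we give a distribution under which success has probability below $3/4$. Using the larger width proves the theorem with $c=c_1/2$.

**Case 1: $w=c_1\min(1,w_{\rm err})>0$.** Let
$$B=[1/8,\ 1/8+\delta_1/\rho'+3w],\qquad\eta(z)=z+2w\mathbf 1_B(z).$$
Then $0\le\eta\le1$. Since $w\delta_1\le c_1\epsilon$ and $\lambda w^2\le c_1^2\epsilon$,
$$\mathbb E|\eta(Z)-Z|=2w\delta_1+6\rho'w^2\le14w\delta_1+12\lambda w^2\le\epsilon.$$

The points of $B$ at distance at least $w$ from both its endpoints have mass $\delta_1+\rho'w>\delta_1$. An interval of length at most $w$ containing such a point lies in $B$. If it has positive mass, its mean outcome exceeds its left endpoint by at least $2w$, so it is not a PICPI. Success therefore implies an error, and has probability at most $\delta$.

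**Case 2: $w=c_1s$, where $s=\min(1,w_{\rm stat})$.** Take $\eta(z)=z$. Divide $[1/8,7/8)$ into $J=\lfloor1/(32w)\rfloor\ge1/(64w)$ equal blocks $B_j$, each of length at most $48w$. Put $M=1$ and $h_{j1}=2w\mathbf 1_{B_j}$. Since $\eta(1-\eta)\ge7/64$ on the blocks, Lemma 4.3 applies with $\tau=1/2$ and $D=4000\,n\rho w^3$.

As in Case 1, a returned interval $I\subseteq B_j$ of positive mass and length at most $w$ exposes $B_j$. If fewer than $J/8$ blocks are exposed, then
$$\nu\{W>w\}\ge\rho'\Big(\frac34-\frac3{32}-2wJ\Big)\ge\frac{19}{32}\rho'>\delta_1.$$
So success requires at least $J/8$ exposed blocks. Apply (9) with $\kappa=1/8$ and $\theta=1/160$, using $2\sqrt{160D}\le D/2+320$. For a universal $C$, this gives
$$\mathbb P(\text{success})\le\delta+\tfrac14+C\delta\sqrt w\,e^{2D}. \tag{12}$$

To bound $D$, put $y=n\rho s^3$. By the definition of $s$,
$$y\le\log\frac{2+y/s^3}\delta\le\log2+\frac y2+3\log\frac1s+\log\frac1\delta.$$
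Hence $y\le6\log(1/(s\delta))\le6\log(1/(w\delta))$. For small $c_1$ we get $D=4000c_1^3y\le\frac18\log(1/(w\delta))$. The last term of (12) is then at most $Cw^{1/4}\le Cc_1^{1/4}$, which is below $1/4$ for small $c_1$. ∎

### A.6. Proof of Theorem 4.2

Write $r=r_n$ and $v(z)=z(1-z)$.

**Part (a).** Fix $z$, and put $u=(1+\gamma)\omega(z)$ and
$$\sigma_n=r\sqrt{\frac{v(z)}{uf(z)}},\qquad A=\Big(\frac u2-|\beta(z)|\Big)\sqrt{\frac{uf(z)}{v(z)}}.$$
By (8), $A>1/\sqrt6$. We can therefore fix $B$ with $\max\{A,\sqrt{2/3}\}<B<2A$.

Consider the window containing $z$, and its partition with $k=\lfloor u\ell\rfloor$, which lies in $[1,\ell^2]$ for large $n$. It has $n^{1/3+o(1)}$ cells, whose common length is at most $ur$ and asymptotic to $ur$. The window shrinks to $z$. By continuity and (7), uniformly over the cells $I=[a,b)$,
$$\nu(I)=(1+o(1))f(z)ur,\qquad\mu_I=\frac{a+b}2+r\beta(z)+o(r).$$
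In particular,
$$\min\{\mu_I-a,\ b-\mu_I\}=(A+o(1))\sigma_n. \tag{13}$$
By Chernoff's bound, with probability tending to one, $|N_I/(n\nu(I))-1|\le n^{-1/4}$ for all these cells. Condition on such counts. Then $N_I\sigma_n^2/v(z)=(1+o(1))\log n$ uniformly.

We use the following inequalities of Zubkov and Serov (2013). Let $\Phi$ be the standard normal distribution function and $\mathrm{kl}$ the Bernoulli relative entropy. For $t\in(0,1)$, put
$$\Psi(m)=\Phi\Big(\operatorname{sgn}(m/N-t)\sqrt{2N\,\mathrm{kl}(m/N,t)}\Big).$$
Then $\Psi(m)\le\mathbb P(\mathrm{Bin}(N,t)\le m)\le\Psi(m+1)$ for integers $1\le m\le N-2$.

We have $1/N_I=o(\sigma_n)$, and $2\,\mathrm{kl}(t+y,t)\sim y^2/v(z)$ as $t\to z$ and $y\to0$. So for each fixed $x>0$, uniformly over the cells and over $t\in\{a,b,\mu_I\}$,
$$\mathbb P\Big(\pm\Big(\frac{\mathrm{Bin}(N_I,t)}{N_I}-t\Big)>(x+o(1))\sigma_n\Big)=n^{-x^2/2+o(1)}. \tag{14}$$
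The same holds with a weak inequality.

Since $B^2/2>1/3$, (14) and a union bound show that, with probability tending to one, $|\hat\mu_I-\mu_I|\le B\sigma_n$ for all cells. By (13), each $\hat\mu_I$ then lies at most $(B-A+o(1))\sigma_n$ outside its cell. Now
$$1-q_I=\min\big\{\mathbb P(\mathrm{Bin}(N_I,a)<S_I),\ \mathbb P(\mathrm{Bin}(N_I,b)>S_I)\big\},$$
so (14) gives
$$\min_I(1-q_I)\ge n^{-(B-A)^2/2-o(1)}.$$

For the single cell $I$ containing $z$, Chebyshev's inequality gives $|\hat\mu_I-\mu_I|\le\sigma_n(\log n)^{-1/4}$ with probability tending to one. Then (13) and (14) give $q_I\le n^{-A^2/2+o(1)}$. Since $B-A<A$ and $\alpha=n^{-o(1)}$, this cell satisfies (5) for large $n$.

This proves the first assertion. The second follows from Fubini's theorem, dominated convergence and Markov's inequality.

**Part (b), Step 1: Blocks.** Choose a compact $F\subset\{z\in(0,1):f(z)>0\}$ with $\nu(F)\ge1-\gamma/3$, and a compact neighborhood $F'$ of $F$ in the same open set. On $F'$, the functions $f,v,\beta,\omega$ are uniformly continuous and bounded, and $f,v,\omega$ are bounded away from zero. Let $\bar f$ and $\bar\omega$ be the maxima of $f$ and $\omega$ there.

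Fix a large integer $R$, independent of $n$. Let $B_1,\dots,B_J$ be those intervals $[mRr,(m+1)Rr)$, $m\in\mathbb Z$, that meet $F$, and choose $z_j\in B_j\cap F$. For large $n$ the blocks lie in $F'$, and $\mathrm{Leb}(F)\le JRr\le1$. Thus $J=n^{1/3+o(1)}$. Uniformly over $j$ and over intervals $I\subseteq B_j$ of positive length,
$$\mu_I=\operatorname{mid}(I)+r\beta(z_j)+o(r), \tag{15}$$
where $\operatorname{mid}(I)$ is the midpoint of $I$.

**Step 2: Perturbations.** Divide each block into $R^2$ half-open pieces of length $r/R$. Consider every union $H\subseteq B_j$ of consecutive pieces whose length $gr$ satisfies $g\le(1-\gamma/2)\omega(z_j)$. To $H$ associate the perturbation
$$h=s_j\,\Delta\,r\,\mathbf 1_H,\qquad\Delta=\big(g/2-|\beta(z_j)|\big)_++1/R,$$
where $s_j$ is the sign of $\beta(z_j)$, taken as $+1$ at zero. For large $R$, each block has between one and $R^4$ perturbations. Repeat some of them so that it has exactly $M=R^4$.

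By (15), under $\eta_n+h$ the mean outcome of any positive-mass interval $I\subseteq H$ is at distance at least $(g/2+1/R-o(1))r$ from $\operatorname{mid}(I)$. So for large $n$, no such $I$ is a PICPI under $\eta_n+h$.

Since $nr^3=\log n$, we have uniformly
$$n\int\frac{h^2}{\eta_n(1-\eta_n)}\,d\nu=(1+o(1))\,\frac{g\Delta^2f(z_j)}{v(z_j)}\log n.$$
By (8) and the restriction on $g$,
$$\frac{g\Delta^2f(z_j)}{v(z_j)}\le\frac{1-\gamma/2}6+O(1/R).$$
For $R$ large and then $n$ large, Lemma 4.3 therefore applies with $D=\frac16(1-\gamma/4)\log n$ and $\tau=O(r)$.

For fixed $\kappa$ and $\theta$, the last term of (9) is $n^{-\gamma/24+o(1)}$, which tends to zero. Letting $\theta\downarrow0$ afterwards gives, for every $\kappa\in(0,1)$,
$$\limsup_n\ \mathbb P(\text{at least }\kappa J\text{ blocks are exposed})\le\delta. \tag{16}$$

**Step 3: Short intervals expose blocks.** Let $z\in F\cap B_j$ be farther than $\bar\omega r$ from both endpoints of $B_j$. Suppose it lies in a returned interval $I$ of positive mass and length at most $(1-\gamma)\omega(z)r$. Then $I\subseteq B_j$, and $I$ lies in a union of consecutive pieces with
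$$g\le(1-\gamma)\omega(z)+2/R\le(1-\gamma/2)\omega(z_j),$$
provided $R$ and $n$ are large. By Step 2, $B_j$ is exposed.

Consequently, if fewer than $\kappa J$ blocks are exposed,
$$\nu\{z:W(z)\le(1-\gamma)\omega(z)r\}\le\frac\gamma3+\frac{2\bar\omega\bar f}R+\kappa\bar f.$$
This is at most $\gamma$ when $R$ is large and $\kappa$ is small. The result follows from (16). ∎

### A.7. Proof of Lemma 4.3

Let $\mathbb P$ denote the law under $(\nu,\eta)$. We regard any independent randomization used by the procedure as part of the data. The likelihood ratio of $(\nu,\eta+h_{jk})$ is
$$\Lambda_{jk}=\prod_{i=1}^n(1+U_i),\qquad U_i=\frac{h_{jk}(Z_i)\,(Y_i-\eta(Z_i))}{\eta(Z_i)(1-\eta(Z_i))},$$
with $U_i=0$ when $h_{jk}(Z_i)=0$. Here $|U_i|\le\tau$, $\mathbb E[U_i\mid Z_i]=0$ and $n\mathbb EU_i^2\le D$. In particular, $\mathbb E\Lambda_{jk}^2\le e^D$. Put $\bar\Lambda_j=M^{-1}\sum_k\Lambda_{jk}$.

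**Step 1: A mixture close to $\mathbb P$.** Let $\pi=\theta(Je^D)^{-1/2}$. Independently for each block, draw $\xi_j=0$ with probability $1-\pi$, and $\xi_j=k$ with probability $\pi/M$ for $1\le k\le M$. Then sample from $(\nu,\eta+\sum_jh_{j\xi_j})$, where $h_{j0}=0$. Call the joint law of $\xi$ and the data $\mathbb Q$.

Since the blocks are disjoint, the data have likelihood ratio
$$\Lambda=\prod_j(1-\pi+\pi\bar\Lambda_j).$$
Under $\mathbb P$, given $Z_1,\dots,Z_n$, the factors are independent with mean one. Hence
$$\mathbb E[\Lambda^2\mid Z_1,\dots,Z_n]\le e^V,\qquad V=\pi^2\sum_j\mathbb E[\bar\Lambda_j^2\mid Z_1,\dots,Z_n],$$
and $\mathbb EV\le\pi^2Je^D=\theta^2$. The total variation distance between the two laws of the data is therefore at most
$$\mathbb E\min\big\{1,\tfrac12\sqrt{e^V-1}\big\}\le\mathbb E\sqrt V\le\theta. \tag{17}$$

**Step 2: Most blocks are typical.** For $|u|\le\tau\le1/2$, we have $\log(1+u)\ge u-(\frac12+\tau)u^2$ and $|\log(1+u)|\le2|u|$. So under $\mathbb P$, the variable $\log\Lambda_{jk}$ has mean at least $-(\frac12+\tau)D$ and variance at most $4D$. Put
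$$\zeta=\exp\big\{-(\tfrac12+\tau)D-2\sqrt{MD/\theta}\big\}.$$

Call block $j$ *typical* if $\bar\Lambda_j\le1/\pi$ and $\min_k\Lambda_{jk}\ge\zeta$. By the inequalities of Markov and Chebyshev, a block is atypical with $\mathbb P$-probability at most $\pi+\theta\le2\theta$. Hence more than $\kappa J/2$ blocks are atypical with probability at most $4\theta/\kappa$.

Let $\mathcal A$ be the event that at least $\kappa J/2$ blocks are both exposed and typical. It depends only on the data. By (17),
$$\mathbb P(\text{at least }\kappa J\text{ blocks are exposed})\le\mathbb Q(\mathcal A)+5\theta/\kappa. \tag{18}$$

**Step 3: The posterior probability of an error.** Under $\mathbb Q$, given the data, the $\xi_j$ are independent. For a typical block and every $k\ge1$,
$$\mathbb Q(\xi_j=k\mid\text{data})=\frac{\pi\Lambda_{jk}}{M(1-\pi+\pi\bar\Lambda_j)}\ge\frac{\pi\zeta}{2M}.$$
Each exposed block has a value of $k$ for which $\xi_j=k$ makes a returned interval violate (1). So on $\mathcal A$, the posterior probability of an error is at least $1-e^{-x}$, where $x=\kappa J\pi\zeta/(4M)$.

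Validity under each value of $\xi$ gives $\mathbb Q(\text{error})\le\delta$. Therefore
$$\mathbb Q(\mathcal A)\le\frac\delta{1-e^{-x}}\le\delta+\frac\delta x.$$
Substituting the values of $\pi$ and $\zeta$ and using (18) gives (9). ∎
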